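# SHARP LIMITS OF HUBER AND OTHER SEPARABLE SMOOTHINGS IN QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gradient methods for penalized quantile regression smooth the check loss of each observation, and their step size is the reciprocal of the resulting gradient Lipschitz constant. We determine how much is lost by smoothing in this separable way. The benchmark is the smallest such constant among all functions that approximate the total loss with the same uniform error on the whole parameter space. For $n$ observations, $p$ predictors and the Euclidean norm, the worst-case loss is a factor of order $\min\{n^{1/3},p^{1/2}\}$. It falls to $(1/4+o(1))\ln p$ for data in general position with $n>p$ and sufficiently small error, and to $\pi/2$ for designs with linearly independent rows. The upper bounds hold in every norm and are attained by Huber functions with observation-specific thresholds. The lower bounds cover all bounded continuous modifications of the individual check losses, convex or not. We also construct a nonseparable smoothing, evaluated by one semidefinite program in the Euclidean case. It loses at most a factor $4+8\ln n$ on all data, and at most $\pi/2+o(1)$ as the error tends to zero with the data fixed.

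**Key words:** *quantile regression, Huber smoothing, optimal smoothing, Grothendieck inequality, majorize-minimize algorithm*

**Mathematics Subject Classification:** *90C25, 90C22, 62J05, 65K05, 46B28*

## 1 Introduction

The loss function of quantile regression [13] is not differentiable, so it is often smoothed before a gradient method is applied. The usual choices are the quantile Huber function [1], convolution with a kernel [8, 9], and the nonconvex smoothing of Horowitz [10]. All of them are separable: they modify the loss of each observation and add the results.

Chen, Kong and Xu [6] combined the quantile Huber function with the elastic net penalty. They used one threshold $\delta$ for all observations and proved the convergence of a majorize-minimize (MM) algorithm with step size below $\delta/\lambda_{\max}(X^{\mathrm T}X)$. A small threshold gives an accurate approximation but a short step. We ask how much longer the step can be at the same accuracy, either by another separable smoothing or by any smoothing at all.

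The trade-off between uniform error and smoothness underlies the methods of Nesterov [18] and of Beck and Teboulle [3]. Duchi et al. [7] gave dimension-dependent upper bounds for randomized smoothing. Kornowski and Shamir [14] gave lower bounds for black-box smoothing of nonconvex functions. The closest work is that of Samakhoana and Grimmer. They characterized the optimal Euclidean smoothings of sublinear functions [20], which covers the quantile loss with zero response, and they proved that LogSumExp is a nearly optimal smoothing of the maximum [21]. We know of no earlier comparison of separable and unrestricted smoothing on a general regression data set.

We make this comparison in three regimes. The upper bounds below hold in every norm, and the matching examples are Euclidean.

- If the rows of the design are linearly independent, as is typical when $p\gg n$, Huber functions with observation-specific thresholds are exactly optimal among separable smoothings. No smoothing beats them by more than $\pi/2$, and this constant is sharp. The common threshold of [6] can lose a factor of order $n$.
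- For arbitrary data, the worst-case price of separability has order $\min\{n^{1/3},p^{1/2}\}$. It is reached by a rescaled two-way layout.
- For data in general position with $n>p$ and sufficiently small error, the worst-case price is $(1/4+o(1))\ln p$.

We then give a nonseparable smoothing that is within a factor $4+8\ln n$ of the optimum on all data.

The constant $\pi/2$ is that of the little Grothendieck inequality [17, 19], and our choice of thresholds adapts the change-of-density arguments of Pietsch and Maurey [15, 19]. Bandwidths of the form $(x_i^{\mathrm T}\Sigma x_i)^{1/2}$ also occur in induced smoothing [5]. The other two regimes raise a further difficulty. Different sets of residuals vanish at different points, and one vector of thresholds must serve all these sets.

Section 2 sets up the problem and computes the unrestricted Euclidean optimum for small errors. Section 3 treats the three regimes. Section 4 gives the nonseparable smoothing and its MM algorithm. Section 5 compares the results with the common threshold, and Section 6 concludes.

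## 2 Smoothings of the Quantile Loss

In this section we define the smoothness constants to be compared and derive basic bounds for them.

Let $X\in\mathbb R^{n\times p}$ have nonzero rows $x_1^{\mathrm T},\dots,x_n^{\mathrm T}$, and let $y\in\mathbb R^n$ and $\tau\in(0,1)$. Write $r_i(\beta)=y_i-x_i^{\mathrm T}\beta$ and $\rho_\tau(r)=\frac12|r|+(\tau-\frac12)r$. The problem studied in [6] is

$$\min_{\beta\in\mathbb R^p}\ f(\beta)+n\lambda_1\|\beta\|_1+n\lambda_2\|\beta\|_2^2,\qquad f(\beta)=\sum_{i=1}^n\rho_\tau(r_i(\beta)),\tag{2.1}$$

with $\lambda_1,\lambda_2>0$.

Fix a norm $\|\cdot\|$ on $\mathbb R^p$ with dual norm $\|\cdot\|_*$. A differentiable function $g$ is *$L$-smooth* if $\|\nabla g(\beta)-\nabla g(\beta')\|_*\le L\|\beta-\beta'\|$ for all $\beta,\beta'$. It is an *$(L,\varepsilon)$-smoothing* if also $|g-f|\le\varepsilon$ on $\mathbb R^p$. It is *separable* if
$$g(\beta)=\sum_ig_i(r_i(\beta)),\qquad\text{with each } g_i-\rho_\tau\text{ bounded and continuous.}$$
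Convexity is not required. We use the centered Huber function

$$H_\delta(r)=\rho_\tau(r)+\frac1{2\delta}\Big(\frac\delta2-|r|\Big)_+^2 .$$

Up to an additive constant, the function in [6] is $H_\delta(r-(\tau-\frac12)\delta)$.

For $\varepsilon>0$, define
$$L_{\rm opt}(\varepsilon)\le L_{\rm sep}(\varepsilon)\le L_{\rm Hub}(\varepsilon)$$
as the infima of $L$ over all $(L,\varepsilon)$-smoothings, over the separable ones, and over those of the form $\sum_iH_{\delta_i}(r_i)+\text{const}$, respectively.

**Proposition 2.1.** *Given $\delta_1,\dots,\delta_n>0$, let $A(\beta)=\{i:|r_i(\beta)|<\delta_i/2\}$. Suppose that*
$$\sum_{i\in A(\beta)}\delta_i\le16\varepsilon,\qquad\sum_{i\in A(\beta)}\frac{(x_i^{\mathrm T}u)^2}{\delta_i}\le K$$
*for all $\beta$ and all $\|u\|\le1$. Then $L_{\rm Hub}(\varepsilon)\le K$.*

*Proof.* Let $g=\sum_iH_{\delta_i}(r_i)$. Then $0\le g-f\le\frac18\sum_{i\in A(\beta)}\delta_i\le2\varepsilon$, so $g-\varepsilon$ has error at most $\varepsilon$. Since $H_\delta''=\delta^{-1}\mathbf 1\{|r|<\delta/2\}$ almost everywhere,
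$$u^{\mathrm T}\big(\nabla g(\beta+v)-\nabla g(\beta)\big)=\int_0^1\sum_{i\in A(\beta+tv)}\frac{(x_i^{\mathrm T}u)(x_i^{\mathrm T}v)}{\delta_i}\,dt .$$
The Cauchy–Schwarz inequality bounds this by $K\|u\|\|v\|$. □

Call a set $I$ of rows *consistent* if the residuals $r_i$, $i\in I$, vanish at a common point. If $I$ is not consistent, then $y_I$ has positive distance from the range of $X_I$. Hence there is $d=d(X,y)>0$ such that

$$\{i:|r_i(\beta)|\le d\}\ \text{ is consistent for every }\beta.\tag{2.2}$$

Call $w\in\mathbb R_+^n$ *admissible* if there are finitely many vectors $v_k$ with
$$\sum_k\|v_k\|^2\le1,\qquad w_i^2\le\sum_k(x_i^{\mathrm T}v_k)^2\quad\text{for all }i.$$
Finally, put
$$R(I)=\max_{\|u\|\le1}\sum_{i\in I}|x_i^{\mathrm T}u|=\max_{\pm}\Big\|\sum_{i\in I}\pm x_i\Big\|_*,\qquad P(I)=\sup_{w\text{ admissible}}\sum_{i\in I}w_i .$$
We write $R$ and $P$ when $I$ contains all rows. The next proposition constrains every smoothing.

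**Proposition 2.2.** *Suppose that an $(L,\varepsilon)$-smoothing exists. Let $Z=\sum_k\zeta_kv_k$ be a finite sum in which the $\zeta_k$ are independent symmetric random variables of variance one. Then, for every $\beta$,*

$$\sum_{i=1}^n\mathbb E\big(|x_i^{\mathrm T}Z|-|r_i(\beta)|\big)_+\le L\sum_k\|v_k\|^2+4\varepsilon.\tag{2.3}$$

*In particular, for every admissible $w$, every set $A$ of rows and every $t>0$,*

$$\sum_{i\in A}\Big(t\sqrt{2/\pi}\,w_i-|r_i(\beta)|\Big)\le Lt^2+4\varepsilon.\tag{2.4}$$

*If $I$ is consistent and $J_1,\dots,J_l$ are disjoint subsets of $I$, then*

$$P(I)^2\le\frac\pi2\cdot16L\varepsilon,\qquad\sum_{k=1}^lR(J_k)^2\le16L\varepsilon.\tag{2.5}$$

*Proof.* We have $\rho_\tau(r+z)+\rho_\tau(r-z)-2\rho_\tau(r)=(|z|-|r|)_+$. By the symmetry of $Z$, the left side of (2.3) equals $2(\mathbb Ef(\beta+Z)-f(\beta))$. An $L$-smooth $g$ satisfies $\mathbb Eg(b+\zeta_kv_k)\le g(b)+\frac L2\|v_k\|^2$ for every $b$. Applying this to one term at a time and using $|g-f|\le\varepsilon$ gives (2.3).

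For (2.4), take standard Gaussian $\zeta_k$ and multiply the vectors in the definition of admissibility by $t$.

Now choose $\beta$ with $r_i(\beta)=0$ on $I$. Then (2.4) gives $t\sqrt{2/\pi}\,P(I)\le Lt^2+4\varepsilon$ for all $t>0$, which implies the first bound in (2.5).

For the second bound, let $u_k$ attain $R(J_k)$. Take $v_k=tR(J_k)u_k$ and let the $\zeta_k$ be random signs. Jensen's inequality gives $\mathbb E|x_i^{\mathrm T}Z|\ge|x_i^{\mathrm T}v_k|$ for $i\in J_k$. Hence $S=\sum_kR(J_k)^2$ satisfies $tS\le Lt^2S+4\varepsilon$ for all $t>0$, and so $S\le16L\varepsilon$. □

Every single row is consistent, so (2.5) includes

$$\|x_i\|_*^2\le16L\varepsilon.\tag{2.6}$$

In particular, $L_{\rm opt}(\varepsilon)$ is positive and tends to infinity as $\varepsilon\to0$.

For the Euclidean norm, the second bound in (2.5) is exact at small errors. The case $y=0$ of the following theorem is covered by [20], and the function in its proof is the upper transform of Zhang [22]. We use this standard fact: a finite convex function $g$ is $L$-smooth if, for every $\beta$, there is a vector $s$ with

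$$g(\beta+v)\le g(\beta)+s^{\mathrm T}v+\tfrac L2\|v\|^2\quad\text{for all }v.\tag{2.7}$$

Indeed, $s$ is then the only subgradient at $\beta$, and [2, Theorem 5.8] applies.

**Theorem 2.3.** *Let the norm be Euclidean, and let $R_0$ be the maximum of $R(I)$ over consistent sets. Then $L_{\rm opt}(\varepsilon)=R_0^2/(16\varepsilon)$ for all sufficiently small $\varepsilon$. If the set of all rows is consistent, this holds for every $\varepsilon>0$.*

*Proof.* The lower bound follows from (2.5). For the upper bound, put $L=R_0^2/(16\varepsilon)$ and
$$g(\beta)=\sup_Z\Big\{\mathbb Ef(\beta+Z)-\frac L2\mathbb E\|Z\|_2^2\Big\},$$
where $Z$ ranges over finitely supported random vectors with mean zero. The function $g$ is finite and convex, and $g\ge f$. Moreover, $\frac L2\|\cdot\|_2^2-g$ is the convex envelope of $\frac L2\|\cdot\|_2^2-f$. A subgradient of this envelope gives (2.7), so $g$ is $L$-smooth.

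Fix $\beta$, let $I$ be the set in (2.2), and let $M=\max_i\|x_i\|_2$. Since $\mathbb EZ=0$, the difference $\mathbb E\rho_\tau(r_i-x_i^{\mathrm T}Z)-\rho_\tau(r_i)$ is at most $\frac12\mathbb E|x_i^{\mathrm T}Z|$ for every $i$. For $i\notin I$, subtracting the tangent at $r_i$ shows that it is also at most $\mathbb E(M\|Z\|_2-d)_+$. Therefore
$$g(\beta)-f(\beta)\le\sup_{t\ge0}\Big\{\frac{R_0t}2+n(Mt-d)_+-\frac{Lt^2}2\Big\}.$$
If $L\ge(R_0+2nM)M/d$, the expression in braces is nonpositive for $t\ge d/M$. For smaller $t$ it is at most $R_0^2/(8L)=2\varepsilon$. Thus $g-\varepsilon$ is an $(L,\varepsilon)$-smoothing.

If the set of all rows is consistent, we take it as $I$. The middle term then disappears for every $\varepsilon$. □

## 3 The Price of Separability

This section compares $L_{\rm sep}$ and $L_{\rm Hub}$ with $L_{\rm opt}$. Besides arbitrary data, we consider two special situations.

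**Condition 3.1.** The rows of $X$ are linearly independent.

**Condition 3.2.** We have $n>p$, any $p$ rows are linearly independent, and no set of $p+1$ rows is consistent.

Almost every pair $(X,y)$ satisfies Condition 3.1 when $n\le p$, and Condition 3.2 when $n>p$.

All our Euclidean examples can be given columns of length $\sqrt n$, as assumed in [6]. To do so, rotate $\beta$ so that $X^{\mathrm T}X$ has constant diagonal, and then rescale $X$. Neither operation changes the ratios of the three constants.

**Theorem 3.1.** *Under Condition 3.1, for every norm, every $y$ and every $\varepsilon>0$,*
$$L_{\rm sep}(\varepsilon)=L_{\rm Hub}(\varepsilon)=\frac{P^2}{16\varepsilon}\le\frac\pi2L_{\rm opt}(\varepsilon).$$
*For the Euclidean norm, no constant smaller than $\pi/2$ is valid for all such designs.*

The proof uses two lemmas, which also serve the later theorems. The first selects thresholds.

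**Lemma 3.2.** *Let $V\subset\mathbb R_+^n$ be nonempty and compact, and let $c\in\mathbb R_+^n$. There is $\bar q\in\operatorname{conv}V$ such that*
$$\sum_i\frac{q_i}{\sqrt{c_i+\bar q_i}}\le\sum_i\frac{\bar q_i}{\sqrt{c_i+\bar q_i}}\qquad\text{for all }q\in V.$$
*A denominator vanishes only if $q_i=0$ throughout $V$, and such terms are omitted.*

*Proof.* Let $\bar q$ maximize $\sum_i\sqrt{c_i+q_i}$ over $\operatorname{conv}V$. The derivative at $\bar q$ in the direction $q-\bar q$ is nonpositive. It would be $+\infty$ if $c_i+\bar q_i=0<q_i$ for some $i$. Both assertions follow. □

Let $\mathcal Q=\{((x_i^{\mathrm T}u)^2)_{i=1}^n:\|u\|\le1\}$. Suppose that every element of $V$ lies coordinatewise below an element of $\mathcal Q$. Then $w_i=\sqrt{\bar q_i}$ is admissible: for a convex combination with coefficients $\alpha_k$ and vectors $u_k$, take $v_k=\sqrt{\alpha_k}\,u_k$.

In particular, take $c=0$ and obtain $V$ from $\mathcal Q$ by setting the coordinates outside a set $I$ to zero. This gives numbers $w_i>0$, $i\in I$, with

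$$\sum_{i\in I}w_i\le P(I),\qquad\sum_{i\in I}\frac{(x_i^{\mathrm T}u)^2}{w_i}\le P(I)\quad\text{for }\|u\|\le1.\tag{3.1}$$

The second lemma extracts thresholds from an arbitrary separable smoothing. Call a set of rows *isolated* if its rows are linearly independent and no other row lies in their span.

**Lemma 3.3.** *Let $g=\sum_ig_i(r_i)$ be a separable $(L,\varepsilon)$-smoothing. Put $\phi_i=g_i-\rho_\tau$ and $\delta_i=8(\sup\phi_i-\inf\phi_i)$. For every isolated set $I$, we have $\delta_i>0$ on $I$ and*

$$\sum_{i\in I}\delta_i\le16\varepsilon,\qquad\sum_{i\in I}\frac{(x_i^{\mathrm T}u)^2}{\delta_i}\le L\|u\|^2\quad\text{for all }u.\tag{3.2}$$

*Proof.* Choose $v$ with $x_i^{\mathrm T}v=0$ for $i\in I$ and $x_j^{\mathrm T}v\ne0$ for $j\notin I$. For a bounded continuous function $\phi$, real numbers $a,b$, and $c\ne0$,

$$\frac1T\int_0^T\big(\phi(a-ct)-\phi(b-ct)\big)\,dt\to0\qquad(T\to\infty).\tag{3.3}$$

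Average the inequality $(g-f)(\beta+tv)-(g-f)(\beta'+tv)\le2\varepsilon$ over $t\in[0,T]$. By (3.3), the rows outside $I$ disappear in the limit, and
$$\sum_{i\in I}\big(\phi_i(r_i(\beta))-\phi_i(r_i(\beta'))\big)\le2\varepsilon .$$
The residuals indexed by $I$ can be prescribed freely. This proves the first bound in (3.2).

Write $\Delta_sg_i(r)=g_i(r+s)+g_i(r-s)-2g_i(r)$ and $m_i(s)=\sup_r\Delta_sg_i(r)$. Smoothness gives
$$g(b+hu)+g(b-hu)-2g(b)\le Lh^2\|u\|^2 .$$
Put $b=\beta+tv$ and average again. For $j\notin I$, the contribution of $\rho_\tau$ is nonnegative and that of $\phi_j$ tends to zero. Choosing the residuals in $I$ freely, we obtain

$$\sum_{i\in I}m_i(h|x_i^{\mathrm T}u|)\le Lh^2\|u\|^2.\tag{3.4}$$

For $s>0$ and an integer $N\ge1$,
$$Ns-\frac{\delta_i}4\le\Delta_{Ns}g_i(0)=\sum_{|l|<N}(N-|l|)\,\Delta_sg_i(ls)\le N^2m_i(s).$$
Letting $s\downarrow0$ with $Ns\to a>0$ shows that
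$$\liminf_{s\downarrow0}\frac{m_i(s)}{s^2}\ge\sup_{a>0}\frac{a-\delta_i/4}{a^2}=\frac1{\delta_i},$$
where $1/0=\infty$. Divide (3.4) by $h^2$ and let $h\downarrow0$. This proves the second bound in (3.2). It also excludes $\delta_i=0$, because $x_i\ne0$. □

*Proof of Theorem 3.1.* The set of all rows is both isolated and consistent. Take $w$ from (3.1) and put $\delta_i=16\varepsilon w_i/P$. Proposition 2.1 gives $L_{\rm Hub}\le P^2/(16\varepsilon)$.

Conversely, take a separable $(L,\varepsilon)$-smoothing with the thresholds of Lemma 3.3. For any admissible $w$, summing the second bound in (3.2) over the vectors $v_k$ gives $\sum_iw_i^2/\delta_i\le L$. Hence
$$\Big(\sum_iw_i\Big)^2\le\sum_i\delta_i\sum_i\frac{w_i^2}{\delta_i}\le16\varepsilon L.$$
This proves the equalities. The inequality follows from (2.5).

For sharpness we use the classical extremal example for the little Grothendieck inequality [19]. Let $a_1,\dots,a_n$ be independent uniform points on the unit sphere of $\mathbb R^k$, and put $x_i=(a_i,e_i)\in\mathbb R^{k+n}$. These rows are linearly independent. The vectors $(e_j,0)/\sqrt k$, $j\le k$, show that $P\ge n/\sqrt k$. Also,
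$$R^2=\Big(\max_{\|u\|_2\le1}\sum_i|a_i^{\mathrm T}u|\Big)^2+n .$$
By the uniform law of large numbers on the sphere, $R/n\to c_k:=\mathbb E|a_{11}|$ almost surely. By Theorem 2.3, the ratio $L_{\rm sep}/L_{\rm opt}$ equals $P^2/R^2$, so its lower limit is at least $1/(kc_k^2)$. This tends to $\pi/2$ as $k\to\infty$. □

In the Euclidean case, $\sum_ix_ix_i^{\mathrm T}/\delta_i\preceq KI_p$ is equivalent to $\operatorname{diag}(\delta)\succeq XX^{\mathrm T}/K$. The optimal thresholds in Theorem 3.1 are therefore found by one semidefinite program, which does not involve $y$ or $\tau$.

Without Condition 3.1, the price of separability is unbounded. Our main theorem gives its order.

**Theorem 3.4.**

(1) *For all data, every norm and every $\varepsilon>0$,*
$$L_{\rm Hub}(\varepsilon)\le\min\{11n^{1/3},\,6p^{1/2}\}\,L_{\rm opt}(\varepsilon).$$

(2) *For every integer $m\ge2$ there is a design with $n=m^3$ and $p=m^2+m$ such that, for the Euclidean norm, almost every $y$ and all sufficiently small $\varepsilon$,*
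$$L_{\rm sep}(\varepsilon)\ge\frac m2L_{\rm opt}(\varepsilon).$$

*Consequently, for the Euclidean norm, the supremum of $L_{\rm sep}/L_{\rm opt}$ over all $\varepsilon$ and all data with at most $n$ rows and at most $p$ columns lies between $1/5$ and $11$ times $\min\{n^{1/3},p^{1/2}\}$.*

*Proof.* (1) Suppose that an $(L,\varepsilon)$-smoothing exists. Dividing $(X,y)$ by $\varepsilon$ and rescaling the norm, we may assume that $L=\varepsilon=1$.

Call $\delta\in\mathbb R_+^n$ *$D$-light* if $\sum_{i\in A(\beta)}\delta_i\le D$ for all $\beta$, where $A(\beta)=\{i:|r_i(\beta)|<\delta_i/2\}$. The coordinatewise maximum of two $8$-light vectors is $16$-light. We need three further facts.

*(a) Every admissible $w$ is $8$-light.* This is (2.4) with $t=2$, because $2\sqrt{2/\pi}-\frac12>1$.

*(b) The vector $\delta_i'=\|x_i\|_*^2/4$ is $8$-light.* Choose $v_i$ with $\|v_i\|^2=\delta_i'$ and $x_i^{\mathrm T}v_i=2\delta_i'$. Fix $\beta$, let $A$ be the corresponding set, and apply (2.3) to $Z=\sum_{i\in A}\zeta_iv_i$ with random signs. Since $\mathbb E|x_i^{\mathrm T}Z|\ge2\delta_i'$ on $A$, we get $\frac32\sum_A\delta_i'\le\sum_A\delta_i'+4$.

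*(c) If $\delta$ is $D$-light and $\|u\|\le1$, then*
$$\sum_{i\in A(\beta)}|x_i^{\mathrm T}u|\le\frac{13+D/2}3 .$$
This follows from (2.3) with $Z=\pm3u$. The bound is less than $6$ for $D=8$ and equals $7$ for $D=16$.

For the bound in $p$ we use the argument of Kiefer and Wolfowitz [12]. Let $M$ maximize the determinant, taken on the range of $X$, over $\operatorname{conv}\{zz^{\mathrm T}:z=Xu,\ \|u\|\le1\}$. The optimality condition is $z^{\mathrm T}M^{-1}z\le\operatorname{rank}X$, so $zz^{\mathrm T}\preceq pM$ for all these $z$. Thus $\delta_i=M_{ii}^{1/2}$ is admissible and satisfies $|x_i^{\mathrm T}u|\le\sqrt p\,\delta_i$. By (a) and (c),
$$\sum_{i\in A(\beta)}\frac{(x_i^{\mathrm T}u)^2}{\delta_i}\le\sqrt p\sum_{i\in A(\beta)}|x_i^{\mathrm T}u|\le6\sqrt p .$$
Proposition 2.1 gives $L_{\rm Hub}\le6\sqrt p$.

For the bound in $n$, apply Lemma 3.2 with $c=0$ to
$$V=\Big\{q\in\mathbb R^n_+:\ q\le q'\text{ for some }q'\in\mathcal Q,\ \ \sum_iq_i\le49n^{-1/3}\Big\}.$$
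We obtain an admissible $w$ such that

$$\sum_i\frac{q_i}{w_i}\le\sum_iw_i\le\Big(n\sum_iw_i^2\Big)^{1/2}\le7n^{1/3}\qquad\text{for all }q\in V.\tag{3.5}$$

Put $\delta_i=\max\{w_i,\delta_i'\}$, which is $16$-light. Fix $\beta$ and $\|u\|\le1$, and write $z_i=x_i^{\mathrm T}u$. By (c), $\sum_{A(\beta)}|z_i|\le7$.

At most $n^{1/3}$ indices in $A(\beta)$ have $|z_i|>7n^{-1/3}$, and each of them satisfies $z_i^2/\delta_i\le4$. Over the other indices in $A(\beta)$, the sum of $z_i^2$ is at most $49n^{-1/3}$. Their squares, padded with zeros, therefore form an element of $V$. By (3.5),
$$\sum_{i\in A(\beta)}\frac{z_i^2}{\delta_i}\le4n^{1/3}+7n^{1/3}.$$
Proposition 2.1 completes the proof of (1).

(2) Take the two-way layout
$$x_{ja}=(e_j,\ m^{-3}e_a)\in\mathbb R^{m^2}\times\mathbb R^m,\qquad1\le j\le m^2,\quad1\le a\le m .$$
View the rows as the edges of a complete bipartite graph. A set of rows is linearly independent exactly when it is a forest. An edge lies in the span of a forest exactly when the forest connects its endpoints.

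For almost every $y$, every consistent set is linearly independent. Let $I$ be a forest with degree $n_j$ at the vertex $j$. Counting edges and vertices gives $\sum_j(n_j-1)_+\le m-1$. Hence
$$R(I)^2\le\sum_jn_j^2+1\le m^2+2(m-1)+(m-1)^2+1=2m^2 .$$
By Theorem 2.3, $L_{\rm opt}(\varepsilon)\le2m^2/(16\varepsilon)$ for small $\varepsilon$.

Now take a separable $(L,\varepsilon)$-smoothing with the thresholds of Lemma 3.3. The $m$ edges at a vertex $j$ form an isolated set. With $u=(e_j,0)$, (3.2) gives $\sum_a1/\delta_{ja}\le L$. So some $a(j)$ satisfies $\delta_{j,a(j)}\ge m/L$.

The edges $(j,a(j))$ form a forest in which each component contains exactly one of the vertices $a$. Every other edge joins two different components, so this set is isolated too. The first bound in (3.2) now gives $m^2\cdot m/L\le16\varepsilon$. Thus $L_{\rm sep}(\varepsilon)\ge m^3/(16\varepsilon)$, which proves (2).

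For the last assertion, take $m=\lfloor\min\{n^{1/3},(p/2)^{1/2}\}\rfloor$. The supremum is at least $\max\{1,m/2\}\ge(m+1)/3$, and $3\sqrt2<5$. □

The two-way layout has many exact linear relations among its rows. In general position and at small errors, the price is only logarithmic.

**Theorem 3.5.**

(1) *Under Condition 3.2, for every norm and every $\varepsilon\le d/8$, with $d$ as in (2.2),*
$$L_{\rm Hub}(\varepsilon)\le\tfrac14\big(\sqrt{\ln p}+7\big)^2L_{\rm opt}(\varepsilon).$$

(2) *For every $p\ge3$ there are data satisfying Condition 3.2, with $n=p(p-1)$, such that for the Euclidean norm and all sufficiently small $\varepsilon$,*
$$L_{\rm sep}(\varepsilon)\ge\tfrac14(\ln p)\,L_{\rm opt}(\varepsilon).$$

*Proof.* Under Condition 3.2, the consistent sets are exactly those with at most $p$ rows. Put $b_t=\sqrt t-\sqrt{t-1}$. Then $b_1=1$ and

$$\frac1{4t}\le b_t^2\le\int_{t-1}^t\frac{ds}{4s}\qquad(t\ge2).\tag{3.6}$$

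(1) Suppose that an $(L,\varepsilon)$-smoothing exists. Put
$$\Lambda=16L\varepsilon,\qquad a=1+\tfrac14\ln p,\qquad m=\frac p{1+\sqrt a}.$$
Call a set $J$ *heavy* if $1\le|J|\le m$ and $R(J)^2>\Lambda|J|/(p-m)$. Let $B$ be the union of a maximal family of disjoint heavy sets.

We claim that $|B|\le p-m$. Add the sets one at a time. If the current union has at most $p-m$ rows, the next has at most $p$ rows and is consistent. The second bound in (2.5) then forces its size to be below $p-m$. This proves the claim.

Let $|A|\le p$ and $\|u\|\le1$. Arrange the numbers $|x_i^{\mathrm T}u|$, $i\in A\setminus B$, as $z_1\ge z_2\ge\cdots$, padded with zeros. No heavy set is disjoint from $B$, so
$$z_1+\dots+z_t\le\Big(\frac\Lambda{p-m}\Big)^{1/2}(b_1+\dots+b_t)\qquad(t\le m).$$
Summation by parts gives $\sum_{t\le m}z_t^2\le(\Lambda/(p-m))^{1/2}\sum_{t\le m}z_tb_t$. By Cauchy–Schwarz and (3.6), $\sum_{t\le m}z_t^2\le\Lambda a/(p-m)$.

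By (2.5) we also have $\sum_tz_t\le\sqrt\Lambda$. Hence $z_t\le\sqrt\Lambda/m$ for $t>m$, and $\sum_{t>m}z_t^2\le\Lambda/m$. Altogether,

$$\sum_{i\in A\setminus B}(x_i^{\mathrm T}u)^2\le\Lambda\Big(\frac a{p-m}+\frac1m\Big)=\frac{\Lambda(1+\sqrt a)^2}p.\tag{3.7}$$

On $B$, take $w_i$ from (3.1), and note that $P(B)\le\sqrt{\pi\Lambda/2}$ by (2.5). Outside $B$, put $w_i=\sqrt\Lambda(1+\sqrt a)/p$. Let $D=\sqrt\Lambda\,(\sqrt{\pi/2}+1+\sqrt a)$. By (3.1) and (3.7),
$$\sum_{i\in A}w_i\le D,\qquad\sum_{i\in A}\frac{(x_i^{\mathrm T}u)^2}{w_i}\le D\qquad\text{whenever }|A|\le p.$$

Set $\delta_i=16\varepsilon w_i/D$. Then $\delta_i/2\le8\varepsilon\le d$, so $|A(\beta)|\le p$ for all $\beta$. Proposition 2.1 gives
$$L_{\rm Hub}\le\frac{D^2}{16\varepsilon}=\big(\sqrt{\pi/2}+1+\sqrt a\big)^2L\le\tfrac14\big(\sqrt{\ln p}+7\big)^2L.$$

(2) Start from the rows $b_te_j\in\mathbb R^p$, where $1\le j\le p$ and $1\le t\le p-1$. Since $b_t$ decreases and $b_1+\dots+b_k=\sqrt k$, every set of these rows has $R(I)^2\le|I|$. By (3.6),
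$$S:=\sum_{t=1}^{p-1}b_t^2\ge\tfrac34+\tfrac14\ln p .$$
Given a small $\eta>0$, perturb the rows to vectors $x_{jt}$ and choose $y$ so that Condition 3.2 holds and
$$R_0^2\le p+\eta,\qquad\sum_t(x_{jt}^{\mathrm T}e_j)^2\ge S-\eta\quad\text{for all }j.$$

Every set of $p-1$ rows is now isolated. For a separable $(L,\varepsilon)$-smoothing, the second bound in (3.2) gives $\max_t\delta_{jt}\ge(S-\eta)/L$ for each $j$. Applying the first bound to $p-1$ of the maximizing rows gives $16\varepsilon L\ge(p-1)(S-\eta)$. By Theorem 2.3, for small $\varepsilon$,
$$\frac{L_{\rm sep}}{L_{\rm opt}}\ge\frac{(p-1)(S-\eta)}{p+\eta}.$$
Since $3(p-1)>\ln p$, the right side exceeds $\frac14\ln p$ when $\eta$ is small. □

## 4 Optimization Algorithm

In this section we avoid the polynomial loss in Theorem 3.4 by letting the thresholds depend on $\beta$.

The central piece of $H_\delta$, extended to the whole line, is the parabola
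$$Q_\delta(r)=\Big(\tau-\frac12\Big)r+\frac{r^2}{2\delta}+\frac\delta8=\rho_\tau(r)+\frac{(|r|-\delta/2)^2}{2\delta}.$$
These parabolas are the majorizers behind the MM algorithm of Hunter and Lange [11]. For $K>0$, we take the lower envelope of those sums of parabolas that are $K$-smooth:

$$G_K(\beta)=\min_{\delta\in W_K}\sum_iQ_{\delta_i}(r_i(\beta)),\tag{4.1}$$

where
$$W_K=\Big\{\delta\in(0,\infty)^n:\ \sum_i\frac{(x_i^{\mathrm T}u)^2}{\delta_i}\le K\ \text{ for all }\|u\|\le1\Big\}.$$
Minimization over a convex set of weights is also used to build structured penalties [16]. The minimum in (4.1) is attained, because $\delta_i\ge\|x_i\|_*^2/K$ on $W_K$ and the objective is coercive in $\delta$.

Let $L_{\rm env}(\varepsilon)$ be the infimum of those $K$ for which $G_K-f\le2\varepsilon$ on $\mathbb R^p$.

**Theorem 4.1.** *For all data and every norm, $G_K$ is convex and $K$-smooth, and $G_K\ge f$. For every $\varepsilon>0$,*

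(1) $L_{\rm opt}(\varepsilon)\le L_{\rm env}(\varepsilon)\le(4+8\ln n)\,L_{\rm opt}(\varepsilon)$;

(2) $L_{\rm env}(\varepsilon)\le\frac\pi2L_{\rm opt}(\varepsilon)+C$, *where $C=\sum_i\|x_i\|_*^2/(2d)$. Under Condition 3.1 one may take $C=0$.*

*In particular, $\limsup_{\varepsilon\to0}L_{\rm env}(\varepsilon)/L_{\rm opt}(\varepsilon)\le\pi/2$ for every fixed data set.*

*Proof.* The function $Q_\delta(r)$ is jointly convex and $W_K$ is convex, so $G_K$ is convex. The minimizing quadratic at $\beta$ lies above $G_K$ and touches it at $\beta$. This gives (2.7) with constant $K$. The inequality $G_K\ge f$ is clear. Considering $G_K-\varepsilon$ shows that $L_{\rm opt}\le L_{\rm env}$.

For the upper bounds, suppose that an $(L,\varepsilon)$-smoothing exists, and fix $\beta$. It suffices to find $\delta\in W_K$, for the claimed $K$, whose *excess* $\sum_i(|r_i|-\delta_i/2)^2/(2\delta_i)$ is at most $2\varepsilon$.

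(1) Normalize $L=\varepsilon=1$ as before. Apply Lemma 3.2 with $V=\frac14\mathcal Q$ and $c_i=r_i^2$. Put
$$\sigma_i=\sqrt{\bar q_i},\qquad s_i=\sqrt{r_i^2+\sigma_i^2}>0,\qquad\delta_i=2s_i .$$
Then $2\sigma$ is admissible. The lemma and the inequality $s_i-|r_i|\le\sigma_i^2/s_i$ give

$$\max_{\|u\|\le1}\sum_i\frac{(x_i^{\mathrm T}u)^2}{\delta_i}\le2\sum_i\frac{\sigma_i^2}{s_i},\qquad\text{excess}\le\frac14\sum_i\frac{\sigma_i^4}{s_i^3}.\tag{4.2}$$

For $t\ge1$, let $F(t)$ be the sum of $\sigma_i$ over the rows with $s_i\le t\sigma_i$. Apply (2.4) to these rows, with $w=2\sigma$ and with $2t$ in place of $t$. Since $4\sqrt{2/\pi}>3$, we get $2tF(t)\le4t^2+4$, so $F(t)\le4t$. By (2.6), $2\sigma_i\le\|x_i\|_*\le4$, so also $F(t)\le2n$.

For $k\ge1$,
$$\sum_i\frac{\sigma_i^{k+1}}{s_i^k}=\int_1^\infty kt^{-k-1}F(t)\,dt .$$
For $k=3$ this is at most $6$. For $k=1$, splitting the integral at $t=n$ bounds it by $4\ln n+2$. By (4.2), $\delta\in W_{4+8\ln n}$ and the excess is at most $3/2$.

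(2) Let $I$ be the consistent set in (2.2), and take $w$ from (3.1). Put
$$\delta_i=\max\{2|r_i|,\ 16\varepsilon w_i/P(I)\}\quad(i\in I),\qquad\delta_i=2|r_i|\quad(i\notin I).$$
A row with $\delta_i=2|r_i|$ has zero excess. Any other row has excess at most $\delta_i/8=2\varepsilon w_i/P(I)$. The total is therefore at most $2\varepsilon$. By (3.1) and (2.5), for $\|u\|\le1$,
$$\sum_i\frac{(x_i^{\mathrm T}u)^2}{\delta_i}\le\frac{P(I)^2}{16\varepsilon}+C\le\frac\pi2L+C .$$
Under Condition 3.1 we take all rows as $I$, and $C$ is not needed. The last assertion follows because $L_{\rm opt}(\varepsilon)\to\infty$. □

For the Euclidean norm, (4.1) is a semidefinite program. Table 1 inserts $G_K$ into the iteration of [6].

**Table 1:** MM iteration for the envelope smoothing.

| Step | Operation at the iterate $\beta^k$ |
|---|---|
| 1 | Set $r=y-X\beta^k$. |
| 2 | Minimize $\sum_i\big(r_i^2/(2\delta_i)+\delta_i/8\big)$ subject to $\operatorname{diag}(\delta)\succeq XX^{\mathrm T}/K$. |
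| 3 | Set $b=K\beta^k+\sum_i(\tau-\frac12+r_i/\delta_i)\,x_i$. |
| 4 | Soft-threshold $b$ at level $n\lambda_1$ and divide by $K+2n\lambda_2$ to obtain $\beta^{k+1}$. |

The usual analysis applies. The map $\beta\mapsto\beta-\nabla G_K(\beta)/K$ is nonexpansive, so the iteration contracts with factor $K/(K+2n\lambda_2)$ to the minimizer $\widehat\beta_K$ of the smoothed problem. Let $\widehat\beta$ solve (2.1), and let $K>L_{\rm env}(\varepsilon)$. Adding the strong convexity inequalities of the two problems gives
$$\|\widehat\beta_K-\widehat\beta\|_2^2\le\frac{\varepsilon}{n\lambda_2}.$$

The factor $\pi/2$ is also a computational limit. Briët, Regev and Saket [4] proved that approximating $\max_{\|u\|_2\le1}\|Xu\|_1$ within any fixed factor below $\sqrt{\pi/2}$ is NP-hard. This has the following consequence for any method that reports a valid smoothness constant.

**Corollary 4.2.** *Let $1\le c<\pi/2$ and use the Euclidean norm. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns a number in $[L_{\rm opt}(1),\,cL_{\rm opt}(1)]$ for every rational design satisfying Condition 3.1.*

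*Proof.* For any $X$ and $\eta>0$, the design $(X,\eta I_n)$ satisfies Condition 3.1. By Theorem 2.3, its value of $16L_{\rm opt}(1)$ is $\max_{\|u\|_2\le1}\|Xu\|_1^2+n\eta^2$. Take $\eta$ to be a small fixed multiple of $\max_{i,j}|X_{ij}|/n$. The algorithm would then approximate the maximum within a fixed factor below $\sqrt{\pi/2}$. □

## 5 Comparison with a Common Threshold

We now evaluate the smoothing of [6] exactly, under Condition 3.1 and in the Euclidean norm. Let $\bar\tau=\max\{\tau,1-\tau\}$.

The gap between the check loss and the quantile Huber function of [6] ranges over $[0,\delta\bar\tau^2/2]$. The residuals can be prescribed freely, so the uniform error after adding the best constant is $n\delta\bar\tau^2/4$. For the same reason, the smoothness constant is exactly $\lambda_{\max}(X^{\mathrm T}X)/\delta$. Let $L_{\rm com}(\varepsilon)$ denote this constant when the error is $\varepsilon$. Theorem 2.3 gives

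$$\frac{L_{\rm com}(\varepsilon)}{L_{\rm opt}(\varepsilon)}=4\bar\tau^2\cdot\frac{n\lambda_{\max}(X^{\mathrm T}X)}{R^2}.$$

The factor $4\bar\tau^2$ comes from not centering the quadratic piece. The second factor comes from using one threshold. It is at most $n$, because $\|Xu\|_2\le\|Xu\|_1$. It tends to $n$ for $X=\operatorname{diag}(1,\eta,\dots,\eta)$ as $\eta\to0$.

A polynomial loss remains for designs with entries $\pm1$. Let $U$ be a Hadamard matrix of order $n=m^2$, where $m$ is a power of two. Obtain $U'$ by replacing the first $m$ rows of $U$ with copies of its first row, and put $X=(U,U')$. Then
$$XX^{\mathrm T}=nI_n+n\operatorname{diag}(\mathbf 1_m\mathbf 1_m^{\mathrm T},\,I_{n-m}).$$
Hence $\lambda_{\max}=n(m+1)$ and $R^2\le3n^2$, so the second factor exceeds $\sqrt n/3$. This order is sharp when all rows have the same length $M$. In that case $\lambda_{\max}\le MR$ and $R^2\ge nM^2$, so the factor is at most $\sqrt n$.

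**Table 2:** Worst-case ratio to $L_{\rm opt}$ in the Euclidean norm.

| Smoothing | Data | Ratio |
|---|---|---|
| Common threshold [6] | Condition 3.1 | $4\bar\tau^2n$ |
| Best separable | Condition 3.1, over all sizes | $\pi/2$ |
| Best separable | Condition 3.2, small $\varepsilon$ | $(\frac14+o(1))\ln p$ as $p\to\infty$ |
| Best separable | Arbitrary | order $\min\{n^{1/3},p^{1/2}\}$ |
| Envelope (4.1) | Arbitrary | at most $4+8\ln n$ |
| Envelope (4.1) | Fixed data, $\varepsilon\to0$ | at most $\pi/2+o(1)$ |

## 6 Concluding Remarks

For designs with independent rows, the smoothness constant of [6] can be reduced at the same uniform error by centering the Huber function and giving each observation its own threshold. The gain can be of order $n$, and after this change no smoothing can gain more than a further factor $\pi/2$. For other designs, separability itself can cost a factor of order $\min\{n^{1/3},p^{1/2}\}$, while the envelope (4.1) always stays within $4+8\ln n$ of the optimum.

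Our lower bounds concern uniform approximation of the loss on all of $\mathbb R^p$. They are not bounds on statistical risk or on the running time of arbitrary algorithms. Each step in Table 1 solves a semidefinite program, so a longer step need not save computing time. We do not know whether some smoothing that can be evaluated in polynomial time is within a universal constant of $L_{\rm opt}(\varepsilon)$ for all data and all $\varepsilon$.
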